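# Worst-Case False Alarm Probability of Bounded Decoders at Finite Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded-distance decoder raises a false alarm when it decodes an idle block as a codeword. We ask which codebook makes this most likely when size and energy are both free and the decision balls may not overlap. For Gaussian noise in any dimension $N\ge2$ and any block error rate $\varepsilon\le e^{-3/2}\approx0.22$, we prove that the biorthogonal code at its lowest admissible energy is the unique worst case among equal-energy codebooks with at least $N+2$ codewords. Asymptotically, its false alarm probability falls below $\varepsilon$ at the threshold $N\approx2.16\ln(1/\varepsilon)$. For $N\ge256$, we also prove that the cross-polytope gives the unique densest packing of at least $N+2$ congruent spherical caps, which determines the worst case over all isotropic noise laws. For unequal energies, the Gaussian bound holds up to a factor $1+O(1/N)$ after at most $N+1$ codewords are removed.

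## I. Introduction

A receiver in a grant-free system does not know whether a block carries a codeword. Protocol design is simplest if idle blocks are almost never decoded, so that the link behaves as a *block z-channel*. Han et al. [1] studied this abstraction for the additive white Gaussian noise (AWGN) channel. Their decoder uses non-overlapping balls whose radius is set by the block error rate $\varepsilon$. They bound its false alarm probability (FAP) for a given codebook size and energy, and argue that the non-overlap requirement by itself keeps the FAP far below $\varepsilon$.

However, this conclusion concerns all admissible codebooks at once, and it raises a question that has apparently not been asked: *which admissible codebook is the worst?* Two effects compete. More energy moves each ball away from the noise, but it also makes room for more balls. The largest number of balls is unknown at most energies. Moreover, at fixed $\varepsilon$ and near the critical energy, Levenshtein's bound on this number grows at the same leading-order rate at which the probability of one ball decays.

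This work answers the question exactly for equal-energy codebooks with at least $N+2$ codewords in $N\ge2$ real dimensions, whenever $\varepsilon\le e^{-3/2}$. The worst codebook is the biorthogonal code, which for $N=2^m$ is the first-order Reed–Muller code under BPSK. The conclusion of [1] therefore needs a blocklength condition, asymptotically about five real dimensions per decade of reliability. We then treat arbitrary isotropic noise for $N\ge256$, and unequal energies after a small expurgation.

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV identifies the worst codebook, and Sec. V studies its dependence on blocklength and reliability. Sec. VI treats isotropic noise, Sec. VII gives numerical values, Sec. VIII treats unequal energies, and Sec. IX concludes.

## II. Related Work

The model and the closest FAP bounds are those of [1]. A companion study [2] treats confusions under QAM. Other work on detecting a codeword in noise seeks the *best* codes and receivers. It includes error exponents [3], [4], finite blocklength bounds [5], and the optimality of the simplex under a false alarm constraint [6]. A worst-case guarantee is closer in spirit to the bound of McEliece and Swanson [7] on Reed–Solomon decoding errors.

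On the geometric side, Rankin [8] determined the largest spherical codes with nonpositive correlations; see also [9]. His bound for acute angles limits the density of cap packings to $2^{-N/2}$ times a polynomial in $N$. It thus already yields the exponential order of the worst-case FAP at fixed $\varepsilon$, but neither its value nor the maximizer. Stronger exponents are known at each fixed acute angle [10], [11], but they do not decide between angles approaching $\pi/2$. The stability theorem of [12] concerns cap radii within $O(N^{-4})$ of $\pi/4$. Balla [13] showed that correlations $o(N^{-2/3})$ allow only $(2+o(1))N$ points.

Several tools below are borrowed. We use the linear programming bound [14] with polynomials in the tradition of Sidel'nikov [15] and Levenshtein [16], the averaging and projection argument of Cohn and Zhao [17], and Balla's third-moment argument. To our knowledge, the uniform inequality of Proposition 1 and Theorems 1–5 are new.

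## III. Bounded Decoding of Idle Blocks

Let $\mathcal X\subset\mathbb R^N$, $N\ge2$, be a codebook of size $K$, and let $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$. The decoder of [1] accepts a codeword within distance
$$R=\sigma\rho,\qquad \rho\triangleq F_{\chi_N}^{-1}(1-\varepsilon),$$
of the received vector, and erases if there is none. We call $\mathcal X$ *admissible* if distinct codewords are at least $2R$ apart, which is the no-list condition of [1]. We call it *spherical* if all codewords have the same energy $E$.

In an idle block the receiver observes $\mathbf w$. For admissible $\mathcal X$, the decision balls meet only in null sets, so
$$P_{\rm fa}=\sum_{\mathbf x\in\mathcal X}P_{\rm pair}(\|\mathbf x\|),\qquad P_{\rm pair}(D)=F_{\chi^2_N(D^2/\sigma^2)}(\rho^2).\tag{1}$$
Here $F_{\chi^2_N(\lambda)}$ is the non-central chi-squared distribution function. Throughout, we write
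$$E=2R^2(1+\xi),\qquad s=\frac{\xi}{1+\xi},\qquad \kappa\triangleq\frac{N+1}2,\qquad q(\xi)\triangleq P_{\rm pair}(\sqrt E).$$

A spherical codebook is admissible exactly when its normalized correlations are at most $s$. Let $A(N,s)$ be the largest number of unit vectors in $\mathbb R^N$ with pairwise inner products at most $s$. Rankin's theorem [8], [9] states that
$$A(N,s)\le N+1\ \ (s<0),\qquad A(N,0)=2N,\tag{2}$$
and that $2N$ unit vectors with nonpositive inner products consist of an orthonormal basis and its negative.

An admissible spherical codebook with $K\ge N+2$ therefore has $\xi\ge0$. The biorthogonal code at $\xi=0$ is
$$\mathcal X^\star\triangleq\{\pm\sqrt2R\,\mathbf e_1,\dots,\pm\sqrt2R\,\mathbf e_N\}.$$

## IV. False Alarm Probability Bounds

### A. Bound on the Codebook Size

For $j\ge0$, define $v_j\triangleq(2j+1)/(N+2j)$ and $m_j\triangleq\prod_{i<j}v_i$.

**Lemma 1.** *If $s\ge0$ and $s^2<v_j$, then*
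$$A(N,s)\le U_j\triangleq\frac{(1-s)\,[2v_j+(1+v_j)s]}{m_{j+1}(v_j-s^2)}.\tag{3}$$
*If $s\le(N+2)^{-1/2}$, then $A(N,s)\le N(N+1)$.*

*Proof.* See Appendix A. ∎

The second bound and the case
$$U_0=2N\,\frac{(1+\kappa s)(1-s)}{1-Ns^2}\tag{4}$$
are due to Levenshtein [16]. Chaining all these bounds gives one inequality that is valid at every positive correlation and tight as $s\to0$.

**Proposition 1.** *For all $N\ge2$ and $\xi>0$,*
$$A(N,s)<2Ne^{\kappa\xi}.$$

*Proof.* See Appendix B. ∎

### B. Pairwise Probability versus Energy

The probability of one decision ball decays at least as fast as this bound grows.

**Lemma 2.** *If $N\ge2$ and $\varepsilon\le e^{-3/2}$, then $q(\xi)\le q(0)e^{-\kappa\xi}$ for all $\xi\ge0$.*

*Proof.* See Appendix C. ∎

### C. The Worst Codebook

**Theorem 1.** *Given $N\ge2$ and $0<\varepsilon\le e^{-3/2}$, every admissible spherical codebook with at least $N+2$ codewords satisfies*
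$$P_{\rm fa}\le P^\star_{\rm fa}\triangleq2N\,F_{\chi^2_N(2\rho^2)}(\rho^2).\tag{5}$$
*Equality holds if and only if the codebook is an orthogonal image of $\mathcal X^\star$.*

*Proof.* By (1), $P_{\rm fa}=Kq(\xi)$, and by (2), $\xi\ge0$. If $\xi>0$, Proposition 1 and Lemma 2 give $Kq(\xi)<2Nq(0)=P^\star_{\rm fa}$. If $\xi=0$, the claim follows from (2) and its equality case. ∎

**Remark 1.** Some lower limit on $K$ is necessary. The balls of the codebook $\{\pm R\mathbf e_1\}$ touch at the origin, so its FAP tends to one as $\varepsilon\to0$, whereas $P^\star_{\rm fa}\to0$. The hypothesis $K\ge N+2$ asks for a payload of only $\log_2(N+2)$ bits.

## V. Sensitivity of the Worst-Case False Alarm Probability

### A. Worst Case versus Blocklength

Let $\omega(z)$ be the fraction of the unit sphere in $\mathbb R^N$ covered by a cap of angular radius $\arcsin z$. If $V$ has density $(N-1)v^{N-2}$ on $(0,1)$, the usual area integral reads
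$$\omega(z)=g_Nz^{N-1}\,\mathbb E\big[(1-z^2V^2)^{-1/2}\big],\qquad g_N\triangleq\frac{\Gamma(N/2)}{2\sqrt\pi\,\Gamma(\frac{N+1}2)}.\tag{6}$$
In particular, $\omega(z)/z^{N-1}$ is increasing.

The inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ gives $(2\pi N)^{-1/2}\le g_N\le[2\pi(N-1)]^{-1/2}$. At $z=1/\sqrt2$, the expectation in (6) is at most $\sqrt2$. It is at least $\sqrt{2(N+1)/(N+3)}$ by Jensen's inequality, since $\mathbb EV^2=(N-1)/(N+1)$. Hence $\delta_N\triangleq2N\omega(1/\sqrt2)$ satisfies
$$\frac{2N\,2^{-(N-1)/2}}{\sqrt{\pi(N+2)}}\le\delta_N\le\frac{2N\,2^{-(N-1)/2}}{\sqrt{\pi(N-1)}}.\tag{7}$$

**Theorem 2.** *For all $N\ge2$ and $\varepsilon\in(0,1)$, $P^\star_{\rm fa}\le\delta_N$. Given fixed $\varepsilon$, as $N\to\infty$,*
$$P^\star_{\rm fa}=(1+o(1))\sqrt{\frac{16N}{3\pi}}\;e^{-[Q^{-1}(\varepsilon)]^2/6}\;2^{-N/2},$$
*where $Q$ is the standard Gaussian tail function.*

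*Proof.* See Appendix D. ∎

### B. Worst Case versus Reliability

The z-channel abstraction requires $P_{\rm fa}\ll\varepsilon$. By Theorem 1, it holds for all admissible spherical codebooks with $K\ge N+2$ exactly when it holds for $\mathcal X^\star$.

**Theorem 3.** *There is a constant $c^\star\approx0.463$ with the following property. Let $N\to\infty$ and $N^{-1}\ln(1/\varepsilon)\to c\in(0,\infty)$. Then $P^\star_{\rm fa}/\varepsilon$ decays exponentially in $N$ if $c<c^\star$, and grows exponentially if $c>c^\star$.*

*Explicitly, $c^\star=(\theta-1-\ln\theta)/2$ with $\theta=u/(u^2-2)$, where $u\approx1.5884$ is the unique root in $(\sqrt2,2)$ of*
$$\frac{4-2u}{u^2-2}=\ln\frac{u^2}{u^2-2}.\tag{8}$$

*Proof.* See Appendix E. ∎

To first order, the threshold lies at $N\approx2.16\ln(1/\varepsilon)\approx5\log_{10}(1/\varepsilon)$.

## VI. Isotropic Noise of Unknown Power

An idle block may contain interference for which the decoder was not calibrated. If only rotational invariance is known, the problem becomes one of packing caps. The *density* of a family of caps with disjoint interiors is the fraction of the sphere that it covers. We first bound it away from the critical angle. Define
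$$s_*\triangleq\frac7{8\sqrt N},\qquad \psi_N\triangleq\frac{64}{15}\Big(1+\frac{7\sqrt N}{16}\Big)e^{-7\sqrt N/16}.$$

**Lemma 3.** *For $N\ge4$ and $s_*<s<1$,*
$$A(N,s)\,\omega\big(\sqrt{(1-s)/2}\big)\le2N\psi_N\,2^{-(N-1)/2}.$$

*Proof.* See Appendix F. ∎

**Theorem 4.** *For $N\ge256$, every packing of at least $N+2$ congruent caps on the unit sphere of $\mathbb R^N$ has density at most $\delta_N$. Equality holds only for $2N$ caps of radius $\pi/4$ centered at the vertices of a regular cross-polytope.*

*Proof.* See Appendix F. ∎

**Corollary 1.** *Given $N\ge256$ and $R>0$, the maximum FAP over all rotationally invariant noise laws and all admissible spherical codebooks with $K\ge N+2$ equals $\delta_N$.*

*Proof.* Seen from the origin, the decision balls subtend congruent caps with disjoint interiors. A false alarm requires $\mathbf w\ne\mathbf 0$ and a direction in one of these caps, so Theorem 4 gives the bound. It is attained by $\mathcal X^\star$ when $\mathbf w$ is uniform on the sphere of radius $R$. ∎

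**Remark 2.** Unlike Theorem 1, Theorem 4 needs a restriction on the dimension. For $N=24$, the minimal vectors of the Leech lattice give $196560$ caps of radius $\pi/6$. By (6) and Jensen's inequality, their density is at least $\frac{4095}{4096}(0.77)^{-1/2}\,\delta_{24}>1.13\,\delta_{24}$.

## VII. Numerical Results

Tab. I evaluates the right side of (7). Each entry holds for every admissible spherical codebook with $K\ge N+2$ and every $\varepsilon\le e^{-3/2}$.

**Table I.** FAP guarantees over the AWGN channel, independent of rate and energy.

| $N$ | 32 | 64 | 128 | 256 | 512 |
|---|---|---|---|---|---|
| $P_{\rm fa}<$ | $1.4\cdot10^{-4}$ | $3.0\cdot10^{-9}$ | $9.9\cdot10^{-19}$ | $7.6\cdot10^{-38}$ | $3.2\cdot10^{-76}$ |

At the shortest blocklength, the z-channel abstraction can fail even for the value $\varepsilon=0.05$ used in [1]. For $N=2$, the code $\mathcal X^\star$ is uncoded QPSK. With $\sigma=1$ and $a=\rho/\sqrt2=\sqrt{\ln20}$, the ball centered at $(2a,0)$ contains the square $[a,3a]\times[-a,a]$. Therefore
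$$P^\star_{\rm fa}\ge4\,[Q(a)-Q(3a)]\,[1-2Q(a)]>0.15=3\varepsilon.$$

## VIII. Non-Constant-Envelope Constellations

Codebooks over QAM or APSK are generally not spherical, and a single codeword near the origin can dominate the FAP. Energy shaping is proposed in [1] as a remedy. We show that removing $N+1$ codewords always suffices. The additional tool is a variant of Balla's argument [13].

**Lemma 4.** *If $K$ unit vectors in $\mathbb R^L$ have pairwise inner products at most $s=\xi/(1+\xi)$ with $\xi\ge0$, then*
$$K\le2L+2+\tfrac12(\xi K)^2(\xi K+3).$$

*Proof.* Let $\mathbf G$ be the Gram matrix and put $\mathbf B=\mathbf I+(s\mathbf 1\mathbf 1^{\mathsf T}-\mathbf G)/(1-s)$. This symmetric matrix has zero diagonal and nonnegative entries. Hence $p(\lambda)=\lambda^3-3\lambda+2=(\lambda-1)^2(\lambda+2)$ satisfies $\operatorname{tr}p(\mathbf B)\ge2K$.

At most $L+1$ eigenvalues of $\mathbf B$ differ from $1$. Since $\mathbf B\preceq\mathbf I+\xi\mathbf 1\mathbf 1^{\mathsf T}$, at most one exceeds $1$, and it is at most $1+\xi K$. Also $p(1)=0$, $p\le4$ on $(-\infty,1]$, and $p$ increases on $[1,\infty)$. Thus $2K\le4(L+1)+p(1+\xi K)$. ∎

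**Theorem 5.** *There is an absolute constant $C$ such that the following holds for all $N\ge2$ and $0<\varepsilon\le e^{-3/2}$. Every admissible codebook, spherical or not, has at most $N+1$ codewords of energy below $2R^2$. After their removal,*
$$P_{\rm fa}\le(1+C/N)\,P^\star_{\rm fa}.$$

*Proof.* See Appendix G. ∎

The codebook $\mathcal X^\star$ shows that this bound is asymptotically exact.

## IX. Conclusion and Outlook

For $\varepsilon\le e^{-3/2}$, the biorthogonal code is the unique worst admissible spherical codebook with at least $N+2$ codewords. Its FAP is therefore the best guarantee that depends only on blocklength and error rate, and it determines when the no-list condition alone produces a block z-channel.

Two questions remain open. The first is the largest $\varepsilon$ for which Theorem 1 holds. The second is the smallest dimension from which Theorem 4 holds onward, which lies between $25$ and $256$ by Remark 2.

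## Appendix A: Proof of Lemma 1

Let $t$ be one coordinate of a uniform unit vector in $\mathbb R^N$, so that $\mathbb Et^{2j}=m_j$. Let $G_k$ be the Gegenbauer polynomials orthogonal under this law, normalized by $G_k(1)=1$. Call a polynomial *positive definite* if its coefficients in this basis are nonnegative. The linear programming bound [14] states that
$$A(N,s)\le f(1)/\mathbb Ef(t)$$
whenever $f$ is positive definite, $f\le0$ on $[-1,s]$, and $\mathbb Ef(t)>0$.

The standard expansion of monomials gives
$$\mathbb E[t^lG_k(t)]=\frac{l!\,\Gamma(N/2)}{2^l\,i!\,\Gamma(k+i+N/2)}\quad\text{if } l-k=2i\ge0,$$
and zero otherwise. Replacing $l$ by $l+2$ multiplies each nonzero value by
$$\frac{(l+1)(l+2)}{(l+2)(l+N)-k(k+N-2)}\ge\frac{l+1}{l+N}.$$
Hence $t^l$ is positive definite, and so is $t^l(t^2-a)$ for $a\le(l+1)/(l+N)$. This threshold increases with $l$.

*First bound.* Put $v=v_j$ and $b=v(1+s)/(v+s)$, so that $b-s=(v-s^2)/(v+s)>0$. The polynomial $f=t^{2j}(t-s)(t+b)^2$ is nonpositive on $[-1,s]$, and
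$$f=t^{2j}(t^2-v)(t+2b-s)+[v-s^2+(b-s)^2]\,t^{2j+1}+(1+b)\frac{v(v-s^2)}{v+s}\,t^{2j}.$$
All three terms are positive definite, and the first two have mean zero. Since $f(1)=(1-s)(1+b)^2$ and $(1+b)(v+s)=2v+(1+v)s$, we obtain (3).

*Second bound.* Put $a=(N+2)^{-1/2}$ and
$$f=(t+1)(t-a)(t+a)^2=(t^2-a^2)\,[t^2+(1+a)t+a].$$
This is nonpositive on $[-1,a]$, and it is positive definite because $a^2<1/N$. Finally, $\mathbb Ef=2(1+a)/[N(N+2)]$ and $f(1)=2(1+a)(N+1)/(N+2)$. ∎

## Appendix B: Proof of Proposition 1

Write $h=\sqrt{N+2}\ge2$.

*Small correlations.* Let $s\le1/h$ and $y=\kappa\xi>0$. If $e^y>\kappa$, then $A(N,s)\le N(N+1)<2Ne^y$ by Lemma 1.

Otherwise $\xi\le ye^{-y}$. We have $(1+\xi)^2(1-Ns^2)=1+2\xi-(N-1)\xi^2$ and $(1+\xi)^2(1+\kappa s)(1-s)=1+y+\xi$. Thus (4) is applicable and gives $U_0<2Ne^y$, provided that
$$\begin{aligned}\Lambda&\triangleq1+2\xi-(N-1)\xi^2-e^{-y}(1+y+\xi)\\&=1-e^{-y}(1+y)+\xi(2-2y-e^{-y})+2\xi^2\end{aligned}$$
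is positive.

For $y\le1$, the bound $e^{-y}\le1-y/2$ gives $2-2y-e^{-y}\ge-y/2$. Hence $\Lambda\ge1-e^{-y}(1+y+y^2/2)>0$.

For $y>1$, we use $\xi\le ye^{-y}$ and $2\xi^2-e^{-y}\xi\ge-e^{-2y}/8$ to get
$$e^y\Lambda\ge e^y-(2y^2-y+1)-\tfrac18.$$
Put $y=2+a$ with $a>-1$. Then $2y^2-y+1=7+7a+2a^2$, while
$$e^y\ge e^2\big(1+a+\tfrac{a^2}2+\tfrac{a^3}6\big)\ge7.38\big(1+a+\tfrac{a^2}3\big).$$
Therefore $e^y\Lambda\ge0.38(1+a+a^2)-\frac18>0$.

*Reduction to endpoints.* Now let $s\ge1/h$. For $j\ge1$ and $s^2<v=v_j$, the inequality $U_j<2Ne^{\kappa\xi}$ is equivalent to
$$e^{-\kappa\xi}\,[2v+(1+3v)\xi]<2Nm_{j+1}\,[v(1+\xi)^2-\xi^2].\tag{9}$$
The right side is concave in $\xi$. The left side is convex wherever $\kappa\xi+2\kappa v/(1+3v)\ge2$. This condition holds here, because $\kappa\xi\ge(h+1)/2\ge3/2$, and because $v\ge3/h^2$ gives
$$\frac{2\kappa v}{1+3v}\ge\frac{3(N+1)}{N+11}>\frac12.$$
It therefore suffices to check (9) at the endpoints of any interval on which $U_j$ is used.

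Put $d=N-1$, parametrize $s^2=l/(l+d)$, and let $W=W(l)=\sqrt{l(l+d)}$. Then $d\,\xi=W+l$, $d\,s/(1+s)=W-l$, and $v_j-s^2=(1-s^2)(2j+1-l)/(N+2j)$. Consequently,
$$U_j=\frac{4j+2-l+W}{m_{j+1}(2j+1-l)}\qquad(l<2j+1).\tag{10}$$

We use $U_1$ from $s=1/h$, where $l<1$, up to $l=\frac52$. For $j\ge2$, we use $U_j$ on $2j-\frac32\le l\le2j+\frac12$. These intervals cover all $s\in[1/h,1)$. At every endpoint other than $s=1/h$, we prove
$$U_j<2Ne^{(l+W)/2},\tag{11}$$
which suffices because $(l+W)/2=d\,\xi/2<\kappa\xi$.

*The endpoint $s=1/h$.* By (3), the required inequality is
$$h^3+5h^2-3h-3<12e^{(h+1)/2}.$$
For $2\le h\le\frac52$, the left side is below $37<12e^{3/2}$. For $h=5+a$ with $a\ge-\frac52$, the left side equals $232+122a+20a^2+a^3$. Since $12e^3>240$, the right side exceeds $240+120a+30a^2+5a^3$. The difference of these two polynomials is $8-2a+a^2(10+4a)>0$.

*The endpoint $l=5/2$.* Here $N=0.4W^2-1.5$, and (10) gives
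$$\frac{U_1}{2N}=\frac{(W+3.5)(N+2)}3=\frac{0.4W^3+1.4W^2+0.5W+1.75}3,$$
$$\frac{U_2}{2N}=\frac{(W+7.5)(N+2)(N+4)}{75}=\frac{0.16W^5+1.2W^4+1.2W^3+9W^2+1.25W+9.375}{75}.$$
We have $W^ke^{-W/2}\le(2k/e)^k$. For $k=1,\dots,5$, these constants are below $0.74$, $2.17$, $10.8$, $75.1$, and $674$. Term by term, both expressions are thus below $3.3\,e^{W/2}<e^{5/4+W/2}$. This proves (11) for $(j,l)=(1,\frac52)$ and $(2,\frac52)$.

*Induction.* All remaining endpoints arise from these two by steps $(j,l)\mapsto(j+1,l+2)$, with $\frac52\le l\le2j+\frac12$ throughout. Let $W'=W(l+2)$ and $u=\sqrt{1+d/(l+1)}\ge1$.

We have $4j+2-l\ge l$, $W'/W\le(l+2)/l$, and $1/v_{j+1}\le1+d/(l+\frac52)$. So one step multiplies (10) by at most
$$\frac{l+2}l\Big(1+\frac d{l+5/2}\Big)=\frac{l+2}l+(u^2-1)\frac{(l+1)(l+2)}{l(l+5/2)}\le1.26u^2+0.54.$$
The last inequality holds because both fractions decrease in $l$.

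By the concavity of $W$,
$$W'-W=\frac{4(l+1)+2d}{W'+W}\ge\frac{2(l+1)+d}{W(l+1)}=u+\frac1u,$$
where $W(l+1)$ denotes the value of $W$ at $l+1$. So the right side of (11) is multiplied by at least $e^{1+u/2}e^{1/(2u)}$.

For $1\le u\le8$, the bound $e^{1+u/2}\ge e^3u^2/16>1.25u^2$ shows that this factor exceeds $1.25u^2+0.625u\ge1.26u^2+0.54$. For $u\ge8$, it exceeds $e^5u^2/64>2u^2$. Hence (11) is preserved. ∎

## Appendix C: Proof of Lemma 2

*Decision radius.* Let $T_N=P(\chi^2_N>N+1)$, and let $f_N$ be the $\chi^2_N$ density. The identity $P(\chi^2_{N+2}>y)=P(\chi^2_N>y)+2f_{N+2}(y)$ gives
$$T_{N+2}-T_N=2f_{N+2}(N+1)-\int_{N+1}^{N+3}f_{N+2}(y)\,\mathrm dy>0,$$
since $f_{N+2}$ decreases on $[N,\infty)$. As $T_2=e^{-3/2}$ and $T_3>0.26$, the hypothesis gives $\varepsilon\le T_N$. Thus $\rho^2\ge N+1$.

*Logarithmic derivative.* Take $\sigma=1$ and $D^2=2\rho^2(1+\xi)$. Differentiation under the integral gives
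$$\frac{\mathrm d}{\mathrm dD}\ln P_{\rm pair}(D)=-D+\mathbb Ey_1,$$
where $\mathbf y$ has density proportional to $e^{Dy_1-\|\mathbf y\|^2/2}$ on the ball $\|\mathbf y\|\le\rho$.

Given $\|\mathbf y\|=r$, the mean of $y_1$ is $r\mu(Dr)$, where $\mu(z)=\mathbb E[te^{zt}]/\mathbb E[e^{zt}]$ with $t$ as in Appendix A. This mean is nondecreasing in $r$, since $\mu(0)=0$ and $\mu'$ is a variance. By Chebyshev's association inequality, deleting the decreasing factor $e^{-r^2/2}$ from the density can only increase $\mathbb Ey_1$.

Hence $\mathbb Ey_1\le\rho\ell$, where $\ell=\mathbb E\tau$ and $\tau$ has density proportional to $e^{D\rho\tau}(1-\tau^2)^{(N-1)/2}$ on $[-1,1]$. Integrating the derivative of $e^{D\rho\tau}(1-\tau^2)^{(N+1)/2}$ over this interval yields
$$(N+1)\ell=D\rho\,(1-\mathbb E\tau^2)\le D\rho\,(1-\ell^2).$$

Put $\beta=\rho\ell/D$. Since $D^2\ge2\rho^2$ and $\mathrm dD/\mathrm d\xi=\rho^2/D$, we obtain
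$$(N+1)\beta\le\rho^2(1-2\beta^2),\qquad-\frac{q'(\xi)}{q(\xi)}\ge\rho^2(1-\beta).$$
If $\beta\le\frac12$, then $\rho^2(1-\beta)\ge\kappa$ because $\rho^2\ge N+1$. If $\beta>\frac12$, then $1-2\beta^2\le2\beta(1-\beta)$, and the first inequality again gives $\rho^2(1-\beta)\ge\kappa$. Integrating $-q'/q\ge\kappa$ proves the lemma. ∎

## Appendix D: Proof of Theorem 2

Condition on $\|\mathbf w\|=r$, and put $T=(r/R-R/r)/2$. By the law of cosines, a decision ball of $\mathcal X^\star$ covers the fraction $\omega\big(\sqrt{(1-T^2)_+/2}\big)$ of the sphere of radius $r$. By (6),
$$P^\star_{\rm fa}/\delta_N=\mathbb E\big[(1-T^2)_+^{(N-1)/2}\,H\big],\qquad(1+T^2)^{-1/2}\le H\le1,$$
where $H$ is the ratio of the two expectations arising from (6). This proves $P^\star_{\rm fa}\le\delta_N$.

Let $z=Q^{-1}(\varepsilon)$ and $Z\sim\mathcal N(0,1)$. By the central limit theorem, $r/\sigma-\sqrt N$ converges in law to $Z/\sqrt2$, and $\rho-\sqrt N\to z/\sqrt2$. Thus $\sqrt N\,T$ converges in law to $(Z-z)/\sqrt2$. Since the integrand is bounded by one,
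$$P^\star_{\rm fa}/\delta_N\to\mathbb Ee^{-(Z-z)^2/4}=\sqrt{2/3}\,e^{-z^2/6}.$$
Finally, $\delta_N\sim\sqrt{8N/\pi}\,2^{-N/2}$ by (7). ∎

## Appendix E: Proof of Theorem 3

By Cramér's theorem, $\rho^2/N\to\theta$, where $\theta>1$ solves $I(\theta)\triangleq(\theta-1-\ln\theta)/2=c$.

The function $F_{\chi^2_N(\lambda)}(x)$ decreases in $\lambda$ and increases in $x$. For each small $\eta>0$, the value $q(0)$ therefore eventually lies between the two numbers $F_{\chi^2_N(2N(\theta\pm\eta))}(N(\theta\mp\eta))$. These are lower tails of sums of $N$ i.i.d. variables. Applying Cramér's theorem and letting $\eta\to0$ gives
$$-\frac1N\ln P^\star_{\rm fa}\to J(\theta)\triangleq\frac12\max_{u\ge1}\Big[\ln u+\theta\Big(3-u-\frac2u\Big)\Big].$$

The maximizer satisfies $\theta=u/(u^2-2)$. It decreases from $2$ to $\sqrt2$ as $\theta$ increases from $1$ to $\infty$. Substitution shows that $2(I-J)$ is the left side of (8) minus its right side. This equals $-\ln2$ at $u=2$ and tends to $+\infty$ as $u\to\sqrt2$. Moreover,
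$$I'(\theta)-J'(\theta)=\frac{(2-u)(u+1)}{2u}-\frac{(2-u)(u-1)}{2u}=\frac{2-u}u>0.$$
So $I-J$ changes sign exactly once. The claim follows from $N^{-1}\ln(P^\star_{\rm fa}/\varepsilon)\to I(\theta)-J(\theta)$. ∎

## Appendix F: Proofs of Lemma 3 and Theorem 4

For $0\le s\le s_*$, Eq. (4) and $1-s\le e^{-s}$ give
$$A(N,s)(1-s)^{(N-1)/2}\le2N\Psi(s),\qquad\Psi(s)\triangleq\frac{(1+\kappa s)e^{-\kappa s}}{1-Ns^2}.\tag{12}$$
Since $\kappa s_*\ge7\sqrt N/16$ and $1-Ns_*^2=15/64$, we have $\Psi(s_*)\le\psi_N$.

*Proof of Lemma 3.* Following [17], we first show that a unit ball contains at most $A(N,s_*)$ points with squared mutual distances at least $2(1-s_*)$. Suppose there are at least two. None is the center, because $s_*<\frac12$. If two have norms $0<b\le a\le1$ and an angle of cosine above $s_*$, then by convexity in $b$ their squared distance is less than
$$a^2+b^2-2abs_*\le\max\{a^2,\,2a^2(1-s_*)\}\le2(1-s_*).$$
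This is impossible, so radial projection proves the claim.

Now take $K=A(N,s)$ unit vectors with inner products at most $s$, and put $z=\sqrt{(1-s)/(1-s_*)}<1$. For a uniform unit vector $\mathbf e$, the ball of radius $z$ centered at $\sqrt{1-z^2}\,\mathbf e$ contains each of them with probability $\omega(z)$. Their squared distances are at least $2(1-s_*)z^2$, so $K\omega(z)\le A(N,s_*)$. By the monotonicity of $\omega(z)/z^{N-1}$,
$$K\,\omega\big(\sqrt{(1-s)/2}\big)\le A(N,s_*)\Big(\frac{1-s_*}2\Big)^{(N-1)/2}.$$
Eq. (12) completes the proof. ∎

*Proof of Theorem 4.* Let the caps have radius $\alpha$, and put $s=\cos2\alpha$. By (2), $s\ge0$, and the case $s=0$ is settled together with its equality statement. For $s>0$, the density is at most $A(N,s)\,\omega(\sqrt{(1-s)/2})$. We show that this is strictly below $\delta_N$.

For $N\ge256$,
$$\psi_N\sqrt{\pi(N+2)}\le\tfrac{64}{15}\cdot8e^{-7}\sqrt{258\pi}<0.9,\tag{13}$$
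because $(N+2)/N$ decreases in $N$ and $y(1+y)e^{-y}$ decreases for $y\ge7$. For $s>s_*$, the claim follows from Lemma 3, (7), and (13).

For $0<s\le s_*$, Eqs. (6) and (12) bound the density by $\Psi(s)\,\delta_N$. The condition $\Psi(s)<1$ is equivalent to
$$\frac N{\kappa^2}<\frac{1-(1+\kappa s)e^{-\kappa s}}{(\kappa s)^2}=\int_0^1ue^{-\kappa su}\,\mathrm du.$$
It holds at $s_*$ by (13). Since the integral decreases in $s$, it holds on all of $(0,s_*]$. ∎

## Appendix G: Proof of Theorem 5

Two codewords of energy below $2R^2$ at distance at least $2R$ have a negative inner product. By (2), there are at most $N+1$ such codewords. Remove them, and let $K(\xi)$ count the remaining codewords of energy at most $2R^2(1+\xi)$. By (1), Lemma 2, and the identity $e^{-\kappa a}=\int_a^\infty\kappa e^{-\kappa\xi}\,\mathrm d\xi$,
$$P_{\rm fa}\le q(0)\int_0^\infty\kappa e^{-\kappa\xi}K(\xi)\,\mathrm d\xi.\tag{14}$$

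Put $L=N+2\ge4$. By appending two coordinates, we can raise the energy of every codeword counted by $K(\xi)$ to exactly $2R^2(1+\xi)$ without decreasing any distance. After normalization, this gives $K(\xi)$ unit vectors in $\mathbb R^L$ with inner products at most $s$. Below, $y=\kappa\xi$, and $C_1,C_2$ are absolute constants.

If $s\le7/(8\sqrt L)$, then (4) in dimension $L$ gives $K(\xi)\le C_1N(1+y)$. Hence $\xi K(\xi)\le2C_1y(1+y)$, and Lemma 4 improves the bound to
$$K(\xi)\le2N+C_2(1+y)^6.$$
This range contributes at most $2N+O(1)$ to the integral in (14).

If $s>7/(8\sqrt L)$, then Lemma 3 and (6), both in dimension $L$, give
$$K(\xi)\le2L\sqrt{2\pi L}\,\psi_L\,(1+\xi)^\kappa.$$
Since $[(1+\xi)e^{-\xi}]^\kappa\le(1+\xi)e^{-\xi}$, this range contributes at most $4\kappa L\sqrt{2\pi L}\,\psi_L$, which is bounded uniformly in $N$.

Thus $P_{\rm fa}\le(2N+O(1))\,q(0)=(1+O(1/N))\,P^\star_{\rm fa}$, with an absolute implied constant. ∎
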